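# Pooled Q-CSMA: Matching MaxWeight Queue Lengths up to a Polylogarithmic Term with One Control Mini-Slot

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Q-CSMA algorithm of Ni, Tan and Srikant produces collision-free schedules with a product-form distribution, and it is throughput-optimal under a time-scale separation assumption. Later work removed the assumption for slowly growing link weights. With such weights, however, the delay at load $1-\epsilon$ exceeds every power of $1/\epsilon$, even on two links.

In this paper, we generalize Q-CSMA by letting conflicting links pool their weights and change state together. The product form is preserved, and the number of update rounds needed to approach it is bounded independently of the weights. The algorithm uses a common slot counter and one carrier-sensed tone per slot, which also carries queue information. It needs no knowledge of the topology or the traffic.

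On every fixed conflict graph, and without time-scale separation, we compare it with centralized MaxWeight scheduling, both started empty and fed the same arrivals. For arbitrary bounded arrivals, with high probability the two queue vectors are within $O(\log^2 t)$ at all times $t$. For bounded i.i.d. arrivals with the probability of an arrival-free slot bounded away from zero, the algorithm is throughput-optimal and the expected distance is $O(\log^2(1/\epsilon))$, uniformly in time. Our hidden constants are at least exponential in the number of links.

## I. Introduction

Interference prevents nearby wireless links from transmitting together, so a scheduling algorithm must choose a conflict-free set of links in each slot. Such an algorithm is judged by its *throughput*, its *delay* and its *control overhead*. The usual benchmark is *Maximum Weight Scheduling* (MWS, or MaxWeight) [2]. It is throughput-optimal, and its mean queue length at load $1-\epsilon$ is $O(1/\epsilon)$. But it requires a central controller to solve a hard optimization problem in every slot.

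CSMA algorithms replace this optimization by a Markov chain on the schedules [3], [4]. Ni, Tan and Srikant [1] introduced a discrete-time version, Q-CSMA, which needs only a constant number of control mini-slots. They proved that it has a product-form stationary distribution, and that it is throughput-optimal if the chain is assumed to be always in steady state. Proofs without this assumption are known for weights of order $\log\log q$ [4], [5] and for weights slightly smaller in order than $\log q$ [6], given an estimate of the largest queue. The algorithm of [7] avoids that estimate.

These results leave a large gap in delay. Weights of order $o(\log q)$ force superpolynomial delay in $1/\epsilon$ (see [8] and Remark 2), while aggressive weights can cause instability [9]. Better delay bounds are known for a fraction of the capacity region [10] and for geometric networks [11]. Other proposals interleave several chains [12], [13] or update the links of one node jointly [14]. To our knowledge, no CSMA algorithm has been shown to match the delay of MWS on general conflict graphs.

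A second class of algorithms picks a random schedule and compares it with the current one [15]. Distributed versions appear in [16], [17], [18]; the last has constant overhead under node-exclusive interference. If the chosen schedule is within $K$ of the maximum weight, the standard drift argument adds a term of order $K/\epsilon$ to the queue-length bound [19]. For the completely saturated input-queued switch, Jhunjhunwala and Maguluri [20] showed that such algorithms have the same heavy-traffic limit of the scaled mean total queue as MWS. Sharifnassab, Tsitsiklis and Golestani [21] bounded the distance between exact MWS and its constant-rate fluid model.

Our goal is to keep the product form and the overhead of Q-CSMA while matching the entire queue vector of MWS. We propose *Pooled Q-CSMA*, in which links whose intentions to update collide make a joint decision. It is collision-free, uses one control mini-slot per slot, and takes the queue lengths themselves as weights. Let $q(t)$ and $q^*(t)$ be its queue vector and that of MWS, with the same arrivals and an empty start. On every fixed conflict graph we prove the following.

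- For fixed weights, the schedules of successive rounds have the product-form stationary distribution of [1]. The convergence rate is bounded independently of the weights (Proposition 1).
- For any bounded arrivals, even adversarial or overloading ones, with probability at least $1-\delta$ we have $\|q(t)-q^*(t)\|\le C\log^2((t+2)/\delta)$ for all $t$ (Theorem 1).
- For bounded i.i.d. arrivals with the probability of an arrival-free slot bounded away from zero, the algorithm is throughput-optimal (Theorem 2). At load $1-\epsilon$,
$$\sup_t\ \mathbb E\|q(t)-q^*(t)\|\le C\log^2(2/\epsilon),$$
however many capacity constraints are nearly tight (Theorem 3).

The improvement has a price. Unlike Q-CSMA, our algorithm relays tones, uses them to move queue information, and needs a common slot counter. The constant $C$ is very large in the number of links, and the hardness results of [22] suggest that it cannot be polynomial. It does not, however, multiply the leading term $1/\epsilon$.

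We use several earlier ideas. Comparing two schedules on each component of their symmetric difference is familiar from pick-and-compare algorithms [16], [18]. Accepting a move by unanimous independent consent is the factorized filter of [23], and signalling by tones is standard in the beeping model [24]. Our comparison with MWS rests on the observation that $q(t)-q^*(t)$ satisfies the hypothesis of the perceptron cycling theorem [25].

Section II describes the model. Section III gives the basic algorithm and its product form, and Section IV implements it with tones. Section V analyzes throughput and delay, and Section VI concludes. The Appendix contains the start-up procedure.

## II. Network Model

We use the link-level model of [1]. There are $n$ links, and link $i$ has a conflict set $\mathcal C(i)$. Conflicts are symmetric. We call conflicting links *neighbors* and measure distances in the resulting *conflict graph*. We take this graph to be connected; otherwise the results apply to each component.

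A schedule is a set of links, identified with its indicator vector. It is *feasible* if it contains no two neighbors. Let $\mathcal M$ be the set of feasible schedules and $Co(\mathcal M)$ its convex hull. We write $\|\cdot\|$ for the Euclidean norm and $\triangle$ for symmetric difference.

With schedule $x(t)$ and arrivals $a(t)$ in slot $t$, the queues evolve as
$$q(t+1)=\big(q(t)+a(t)-x(t)\big)^+=q(t)+a(t)-d(t),\qquad q(0)=0.$$
Here $d(t)\subseteq x(t)$ is the set of links that actually send a packet. Since only empty queues waste service,
$$d(t)\in\mathcal M,\qquad q(t)\cdot d(t)=q(t)\cdot x(t).\tag{1}$$

Let $\mathcal F_t$ be the history before slot $t$. We consider two arrival models.

- **(A1)** Each $a_i(t)$ lies in $\{0,\dots,A\}$, where $A\ge1$. Arrivals may depend on the past in any way, but not on future coin tosses.
- **(A2)** In addition, the vectors $a(t)$ are i.i.d. and independent of the algorithms' randomness. Their mean $\lambda$ lies in $(1-\epsilon)Co(\mathcal M)$ for some $\epsilon\in(0,1)$, and $\mathbb P(a(t)=0)\ge p_0>0$.

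Every rate vector in the capacity region $\Lambda=\{\lambda\ge0:\lambda<\mu\text{ for some }\mu\in Co(\mathcal M)\}$ lies in $(1-\epsilon)Co(\mathcal M)$ for some $\epsilon>0$.

Define the maximum weight and the *deficit* of a schedule by
$$w^*(q)=\max_{y\in\mathcal M}q\cdot y,\qquad \Delta(q,x)=w^*(q)-q\cdot x.$$
MWS always uses a schedule of deficit zero, with ties broken by any rule that does not look into the future. Its queue vector, under the same arrivals and from the empty state, is $q^*(t)$.

Each slot contains one control mini-slot, in which a link may send a *tone*. Whether or not it sends, the link learns only whether some neighbor sent a tone. Q-CSMA uses the same feedback to detect INTENT messages and their collisions. All links start in slot 0 and count slots. They have no identifiers and do not know $n$, the graph or the arrival law.

Throughout, $C$ is a constant that may change from line to line. It depends only on $n$, $A$ and, under (A2), $p_0$.

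## III. The Basic Scheduling Algorithm

The schedule is updated in *rounds*. A round takes a schedule $x\in\mathcal M$, a weight vector $w\ge0$ and an integer $N\ge n$, and returns a schedule $x'$. Let $p(b)=e^b/(1+e^b)$.

---

**Basic Scheduling Algorithm (One Round)**

1. Each link joins the *decision set* $m$ independently with probability $1/2$. The connected components of $m$ in the conflict graph are called *clusters*.
2. Each $i\in m$ independently picks a *parent* $g(i)$, uniformly from $(\mathcal C(i)\cap m)\cup\{i\}$.
3. Each $i\in m$ starts with the *balance* $(1-2x_i)w_i$. Then, $N$ times, all links in $m$ simultaneously hand their balances to their parents. The final balance of $i$ is
$$b_i=\sum_{j\in m:\ g^N(j)=i}(1-2x_j)w_j.$$
4. Each $i\in m$ independently *consents* with probability $p(b_i)$.
5. A cluster $S$ *flips* if all its links consent and $x\triangle S\in\mathcal M$. The output is $x'=x\triangle D$, where $D$ is the union of the clusters that flip.

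---

If $m$ happens to be conflict-free, every cluster is a single link. A link of $m$ with no active neighbor then ends the round active with probability $p(w_i)$, which is exactly the update of Q-CSMA.

Balances never leave their cluster. Hence, for every union $D$ of clusters,
$$\sum_{i\in D}b_i=w\cdot(x\triangle D)-w\cdot x.\tag{2}$$
We first check that clusters can decide separately.

**Lemma 1.** *Let $x\in\mathcal M$ and let $D$ be a union of clusters. Then $x\triangle D\in\mathcal M$ if and only if $x\triangle S\in\mathcal M$ for every cluster $S\subseteq D$. In particular, $x'\in\mathcal M$.*

*Proof.* A pair of neighbors meets at most one cluster. If it meets a cluster $S\subseteq D$, its states are the same in $x\triangle D$ and in $x\triangle S$. Flipping clusters that it does not meet leaves its states as in $x$, where the two links are not both active. Both directions follow. ∎

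Next we show that a round finds an optimal schedule with a probability that does not deteriorate with the weights, and that it rarely loses much weight.

**Lemma 2.** *Let $\theta=(4n)^{-n}$, and let $x^*$ maximize $w\cdot y$ over $\mathcal M$. For every $x\in\mathcal M$ and $u>0$,*
$$\mathbb P(x'=x^*)\ge\theta,\qquad \mathbb P(w\cdot x'<w\cdot x-u)\le ne^{-u/n}.$$

*Proof.* With probability $2^{-n}$ we have $m=x\triangle x^*$. In that case Lemma 1 shows that $x\triangle S$ and $x^*\triangle S$ are feasible for every cluster $S$.

Fix a rooted spanning tree of each cluster. With probability at least $n^{-n}$, each root picks itself and every other link of $m$ picks its parent in the tree. Since $N\ge n$, all final balances are then zero except at the roots. By (2), the root of $S$ has balance
$$w\cdot(x\triangle S)-w\cdot x=w\cdot x^*-w\cdot(x^*\triangle S)\ge0.$$
So all links consent with probability at least $2^{-n}$, and then $x'=x^*$.

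If the weight falls by more than $u$, then by (2) some link with $b_i<-u/n$ has consented. The second bound follows from $p(b)\le e^b$. ∎

**Proposition 1.** *For fixed $w$, the schedules of successive rounds form an irreducible, aperiodic and reversible Markov chain with stationary distribution*
$$\pi(x)=\frac1Z\prod_{i\in x}e^{w_i},\qquad x\in\mathcal M,$$
*where $Z$ is a normalizing constant. From any initial schedule, the total variation distance to $\pi$ after $k$ rounds is at most $(1-\theta)^k$.*

*Proof.* Any $x\in\mathcal M$ can move to any $x'\in\mathcal M$ in one round, by taking $m=x\triangle x'$. So the chain is irreducible and aperiodic.

The law of $(m,g)$ does not depend on $x$, so it suffices to check detailed balance for fixed $(m,g)$. Cluster $S$ flips with probability
$$r_S(x)=\mathbf 1\{x\triangle S\in\mathcal M\}\prod_{i\in S}p(b_i).$$
For a union $D$ of clusters with $x'=x\triangle D\in\mathcal M$, the transition probability is
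$$P(x,x')=\prod_{S\subseteq D}r_S(x)\prod_{S\not\subseteq D}\big(1-r_S(x)\big).$$
Now replace $x$ by $x'$. If $S\not\subseteq D$, its balances are unchanged, and so is its indicator by Lemma 1. If $S\subseteq D$, its indicator remains 1 and its balances change sign. Since $p(b)/p(-b)=e^b$, equation (2) gives
$$\frac{P(x,x')}{P(x',x)}=\exp\Big(\sum_{i\in D}b_i\Big)=\frac{\pi(x')}{\pi(x)}.$$

Finally, by Lemma 2, two copies of the chain can be coupled to meet at $x^*$ with probability at least $\theta$ in each round. ∎

## IV. Distributed Implementation: Pooled Q-CSMA

We now carry out a round using tones alone. Data transmission continues under the old schedule during the round, and all links switch in the same slot. Thus a change of schedule wastes no data slots.

Five consecutive slots form a *tick*, and their five mini-slots are called *channels* 1 to 5. The schedule is constant during a tick and is empty in the first tick. Channel 1 carries the rounds. Channels 2 to 4 carry a start-up procedure, described in the Appendix, which eventually provides:

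- a common integer $N$ with $n\le N\le2n$;
- addresses $\kappa_i\in\{0,\dots,N-1\}$ that differ for any two links within distance two;
- a slot $t_0$ in which all links begin a round together.

Channel 5 protects the data during start-up. Every link that intends to be active in the next tick sends a tone on it. If the link also hears a tone, it sets $x_i=0$.

On channel 1, ticks are grouped into consecutive *frames* of $2N^2+N$ ticks, counted from time 0. A frame supports two operations.

*Sending a digit.* The first $2N^2$ ticks are labelled $(k,l,\pm)$, with $0\le k,l<N$. Link $i$ sends $\pm1$ to its neighbor with address $l$ by a tone in tick $(\kappa_i,l,\pm)$. Silence means 0. Link $j$ listens in the ticks $(k,\kappa_j,\pm)$. The neighbors of any link have distinct addresses, so both the sender and the receiver of a digit are unambiguous. To *announce*, a link sends $+1$ to every address.

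*Flooding.* Some links are *sources* and send tones in the last $N$ ticks. A participating link that hears a tone sends tones in the remaining ticks. Since $N\ge n$, each participant learns whether its connected component of participants contains a source.

---

**Pooled Q-CSMA (at Link $i$, One Round)**

1. *First frame.* Record the current queue length as $w_i$. Join $m$ with probability $1/2$, and announce if $i\in m$. If $i\in m$, pick the parent uniformly among $i$ and the neighbors that announced, and take the balance $b=(1-2x_i)w_i$.
2. *Pooling.* Perform $N$ stages. In frame $j=0,1,\dots$ of a stage:
   - If $i\in m$, send the parent the binary digit of $|b|$ with place value $2^j$, multiplied by the sign of $b$. A link that is its own parent does this internally.
   - Add $2^j$ times each digit received to a new balance, which is zero at the start of the stage.
   - Take part in a BUSY flood among all links, as a source if $i\in m$ and $|b|\ge2^{j+1}$.

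   The stage ends after the first frame with no BUSY source. The new balance then replaces $b$.
3. *Last frame.* Announce if $i\in x\triangle m$. If $i\in m$, consent with probability $p(b)$ and take part in a VETO flood among the links of $m$. Be a source if $i$ did not consent, or if both $i$ and a neighbor announced.
4. If $i\in m$ and its cluster contains no VETO source, flip $x_i$ at the end of the frame.

---

**Lemma 3.** *Under (A1), Pooled Q-CSMA uses a feasible schedule in every slot. From $t_0$ on, the rounds begin at common stopping times $t_0<t_1<\cdots$, and:*

*(a) $\mathbb P(t_0>s+u\mid\mathcal F_s)\le Ce^{-u/C}$ for all $s,u\ge0$;*

*(b) $t_{k+1}-t_k\le C\log(2+\|q(t_k)\|)$;*

*(c) the schedule is constant on $[t_k,t_{k+1})$, and, given $\mathcal F_{t_k}$, the schedule $x(t_{k+1})$ is distributed as the output of the basic algorithm with $x=x(t_k)$ and $w=q(t_k)$.*

*Proof.* Channel 5 guarantees feasibility. Part (a) is proved in the Appendix.

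Suppose all links begin a round together. Every BUSY flood reaches all links, so they end each stage together, after all digits have been sent. Thus a stage performs one hand-over of balances. No balance exceeds $\|q(t_k)\|_1$ in absolute value, so a stage has at most $1+\log_2(1+\|q(t_k)\|_1)$ frames. With $N\le 2n$, this gives (b).

On a cluster $S$ and its neighbors, $x\triangle S$ agrees with $x\triangle m$. Also, any conflict in $x\triangle S$ involves a link of $S$. So $x\triangle S$ is infeasible exactly when a link of $S$ and one of its neighbors both announce in the last frame. The VETO flood therefore implements Step 5 of the basic algorithm. By Lemma 1, channel 5 does not alter the result. This proves (c). ∎

**Remark 1.** The overhead is one mini-slot per slot for every network. Q-CSMA uses at least two, or one in the variant of [1, Remark 2]. We measure rates and delays in slots, for MWS as well.

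## V. Throughput and Delay of Pooled Q-CSMA

### A. Tracking MWS Under Arbitrary Arrivals

We begin with a form of the perceptron cycling theorem [25]; see [26] for recent bounds on related greedy dynamics. We need a bound that is linear in $K$, so we include a proof. The function $\Phi$ below is adapted from the theory of polyhedral hysteresis operators [27].

**Lemma 4.** *Let $K\ge0$ and $\Gamma=3^nn^{n^2/2}$. Suppose that $z(t+1)=z(t)+v(t)$, with $v(t)\in\{-1,0,1\}^n$ and $z(t)\cdot v(t)\le K$, for $0\le t<T$. Then*
$$\|z(T)\|\le\|z(0)\|+\Gamma(K+n).$$

*Proof.* Let $H=3n^{n/2}$, $\rho_0=0$, and $\rho_k=(K+n)H^k$ for $1\le k\le n$. For a subspace $U$, let $P_U$ and $P_U^\perp$ be the orthogonal projections onto $U$ and its complement. Define
$$\Phi(z)=\max_U\big(\rho_{\dim U}^2+\|P_U^\perp z\|^2\big),$$
where $U$ ranges over the subspaces spanned by subsets of $\{-1,0,1\}^n$, including $\{0\}$. Then $\|z\|^2\le\Phi(z)\le\|z\|^2+\rho_n^2$ and $\rho_n=\Gamma(K+n)$. So it suffices to show that $\Phi$ does not increase in a step $z'=z+v$.

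Let $U$ attain the maximum at $z'$, and put $k=\dim U$ and $u=P_U^\perp v$. We claim that $z'\cdot u\le0$. This is clear if $u=0$, so let $u\ne0$, which implies $k<n$.

Comparing $U$ with $\{0\}$ gives $\|P_Uz'\|\le\rho_k$. Hence
$$z'\cdot u=z'\cdot v-(P_Uz')\cdot v\le K+n+\sqrt n\,\rho_k\le2\sqrt n\,(K+n)H^k.\tag{3}$$
Comparing $U$ with $U+\mathbb Rv$ gives
$$\frac{(z'\cdot u)^2}{\|u\|^2}\ge\rho_{k+1}^2-\rho_k^2\ge\frac89\rho_{k+1}^2=8n^n(K+n)^2H^{2k}.$$
Choose a basis $v_1,\dots,v_k$ of $U$ in $\{-1,0,1\}^n$. Then $\|u\|^2$ is the Gram determinant of $(v_1,\dots,v_k,v)$ divided by that of $(v_1,\dots,v_k)$. The first is a positive integer, and the second is at most $n^k$ by Hadamard's inequality. So $\|u\|^2\ge n^{1-n}$, and
$$|z'\cdot u|\ge\sqrt{8n}\,(K+n)H^k.$$
Together with (3), this forces $z'\cdot u<0$ and proves the claim.

It follows that
$$\|P_U^\perp z\|^2=\|P_U^\perp z'\|^2-2z'\cdot u+\|u\|^2\ge\|P_U^\perp z'\|^2,$$
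and hence $\Phi(z)\ge\Phi(z')$. ∎

The lemma implies that scheduling errors do not accumulate, whatever the load.

**Proposition 2.** *Let $q$ and $\tilde q$ receive the same arrivals in slots $s,\dots,t-1$. Suppose that in these slots $\tilde q$ is scheduled by MWS, and $q$ by any feasible schedules of deficit at most $K$. Then*
$$\|q(t)-\tilde q(t)\|\le\|q(s)-\tilde q(s)\|+\Gamma(K+n).$$

*Proof.* The arrivals cancel in $z=q-\tilde q$. So in each slot $z$ changes by $v=\tilde d-d\in\{-1,0,1\}^n$. By (1),
$$z\cdot v=q\cdot(\tilde d-d)+\tilde q\cdot(d-\tilde d)\le\Delta(q,x)+\Delta(\tilde q,\tilde x)\le K.$$
Now apply Lemma 4. ∎

It remains to bound the deficit of Pooled Q-CSMA.

**Lemma 5.** *Assume (A1). Let $s\ge0$ and $T\ge2$ be integers, and let $\tilde q$ follow MWS from $\tilde q(s)=q(s)$, with the same arrivals as $q$. On the event $\|q(s)\|\le T$,*
$$\mathbb P\Big(\max_{s\le t\le s+T}\|q(t)-\tilde q(t)\|>C\log^2T\ \Big|\ \mathcal F_s\Big)\le T^{-2}.$$

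*Proof.* On $[s,s+T]$ we have $\|q(t)\|\le CT$. By Lemma 3(b), each round that starts at a time $t_k$ in this interval lasts at most $L=C\log T$ slots. The same holds for a round with $t_k<s<t_{k+1}$, because its length $\ell$ satisfies $\ell\le C\log(2+T+\sqrt n\,\ell)$.

Let $s_0<s_1<\cdots$ be the times $t_k$ that are at least $s$, and call the round starting at $s_j$ round $j$. Call a round *successful* if its output has maximum weight for its input weights. Put $J=\lceil C_1\log T\rceil$ and consider three events:

1. $t_0\le s+J$, so that $s_0\le s+J+L$.
2. Among rounds $0,\dots,T$, every $J$ consecutive rounds include a successful one.
3. None of these rounds lowers the weight of the schedule by more than $J$, measured with its input weights.

By Lemmas 2 and 3, the conditional probability that one of them fails is at most
$$Ce^{-J/C}+(T+1)\big((1-\theta)^J+ne^{-J/n}\big).$$
This is at most $T^{-2}$ for a large constant $C_1$. Suppose that all three events occur.

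Let slot $t\le s+T$ belong to round $k\ge J$. Then $k\le T$, so some round $j\in[k-J,k-1]$ is successful. That is, $\Delta(q(s_j),x(s_{j+1}))=0$.

For a fixed schedule $x$, the deficit $\Delta(q,x)=\max_{y\in\mathcal M} q\cdot(y-x)$ changes by at most $nA$ per slot. Each later change of schedule adds at most $J$. Updating the queue vector and the schedule alternately, we get
$$\Delta(q(t),x(t))\le(J+1)(nAL+J)\le C\log^2T.$$

At most $J+(J+1)L\le C\log^2T$ slots of the interval precede round $J$. Each of them changes $q-\tilde q$ by at most $\sqrt n$ in norm. For the rest of the interval, apply Proposition 2 from time $s_J$. ∎

**Theorem 1.** *Assume (A1), and let $0<\delta<1$. Under Pooled Q-CSMA, with probability at least $1-\delta$,*
$$\|q(t)-q^*(t)\|\le C\log^2\frac{t+2}{\delta}\qquad\text{for all }t\ge0,$$
*where $C$ depends only on $n$ and $A$.*

*Proof.* Apply Lemma 5 with $s=0$, $\tilde q=q^*$ and $T=\lceil2^j/\delta\rceil$, for $j=1,2,\dots$. The failure probabilities sum to less than $\delta$. Given $t$, use a $j\ge1$ with $t\le2^j\le2(t+1)$. ∎

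### B. Throughput-Optimality

From now on we assume (A2), and we put $B=nA^2$. We first recall the standard drift bounds for an MWS trajectory $\tilde q$ [2], [28]. From (1), $\|a-\tilde d\|^2\le B$ and $\tilde q\cdot\lambda\le(1-\epsilon)w^*(\tilde q)$, we obtain
$$\mathbb E\big[\|\tilde q(t+1)\|^2\mid\mathcal F_t\big]\le\|\tilde q(t)\|^2-2\epsilon\,w^*(\tilde q(t))+B.\tag{4}$$
Single links are feasible schedules, so $w^*(q)\ge\|q\|/\sqrt n$. By Jensen's inequality, $\|\tilde q\|$ therefore has drift at most $-\epsilon/(2\sqrt n)$ when $\|\tilde q\|\ge B\sqrt n/\epsilon$. Its increments are at most $\sqrt B$ in absolute value.

Let $\gamma=\epsilon/(4B\sqrt n)$, and recall that $e^y\le1+y+y^2$ for $|y|\le1$. Above the threshold $B\sqrt n/\epsilon$, one slot multiplies $e^{\gamma\|\tilde q\|}$ by at most $1-\gamma^2B\le 1-\gamma^2$ in conditional mean. Below the threshold, its next value is at most 2. Hence, for $t\ge s$,
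$$\mathbb E\big[e^{\gamma\|\tilde q(t)\|}\mid\mathcal F_s\big]\le e^{\gamma\|\tilde q(s)\|-\gamma^2(t-s)}+2\gamma^{-2}.\tag{5}$$

**Lemma 6.** *Under (A2), $\mathbb E\|q(t)\|^2+\mathbb E\|q^*(t)\|^2\le C\epsilon^{-4}$ for all $t$.*

*Proof.* Let $R\ge C_2\gamma^{-2}$ be an integer, where $C_2$ is a large constant. Put $T=R^2$ and $s=(t-T)^+$, and let $\tilde q$ follow MWS from $q(s)$.

Suppose $\|q(s)\|\le2R$. The first term on the right of (5) is at most 1, since either $q(s)=0$ or $t-s=R^2\ge2R/\gamma$. As $\gamma\ge R^{-1/2}$,
$$\mathbb P\big(\|\tilde q(t)\|>R/2\mid\mathcal F_s\big)\le3\gamma^{-2}e^{-\gamma R/2}\le3Re^{-\sqrt R/2}\le R^{-4}.$$
By Lemma 5, $\|q(t)-\tilde q(t)\|\le C\log^2T\le R/2$, except with conditional probability $R^{-4}$. Therefore
$$\mathbb P(\|q(t)\|>R)\le\mathbb P(\|q(s)\|>2R)+2R^{-4}.$$
Iterate this inequality, doubling $R$ each time, until time 0 is reached. This gives $\mathbb P(\|q(t)\|>R)\le3R^{-4}$ for all integers $R\ge C_2\gamma^{-2}$, and the bound for $q$ follows. The same argument with $\tilde q=q^*$ gives the bound for $q^*$. ∎

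After $t_0$, and given the addresses, the network is a countable Markov chain. As its state we take the queues and the schedule at the start of the current round, together with the arrivals and random choices since then.

**Theorem 2.** *Under (A2), for every outcome of the start-up procedure, this chain has a unique closed communicating class. The class is positive recurrent and is entered with probability one. Thus Pooled Q-CSMA is throughput-optimal for bounded i.i.d. arrivals with $\mathbb P(a(t)=0)>0$.*

*Proof.* Let $o$ be the state at the start of a round with $q=0$ and $x=0$. It can be reached from every state. Indeed, with positive probability no packets arrive while successive rounds empty the queues one by one and then select the empty schedule. So the class of $o$ is the only closed class, and all other states are transient.

The elapsed time $\ell$ in a round satisfies $\ell\le C\log(2+\|q\|+\sqrt n\,\ell)$, where $q$ is the current queue vector. Hence only finitely many states share a given $q$.

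By Lemma 6 and Fatou's lemma, $\liminf_t\|q(t)\|<\infty$ almost surely. So some state is visited infinitely often, and the closed class is entered. If that class were not positive recurrent, the probability of each state would tend to zero. Then $\|q(t)\|\to\infty$ in probability, given the start-up outcome, which contradicts Lemma 6. ∎

### C. Delay Performance

The bound in Theorem 1 grows with $t$. To make it uniform, we show that MWS forgets its initial state, up to a constant, in time polynomial in $1/\epsilon$.

**Lemma 7.** *Assume (A2). Let $q'$ and $q''$ follow MWS from time $s$ with the same arrivals, and let $V=(\|q'\|^2+\|q''\|^2)^{1/2}$. There is a constant $R_0$, depending only on $n$ and $A$, such that $\tau=\min\{t\ge s:V(t)\le R_0\}$ satisfies*
$$\mathbb E[\tau-s\mid\mathcal F_s]\le(2/\epsilon)^C\,(1+V(s)).$$

*Proof.* Adding (4) for the two trajectories gives
$$\mathbb E[V(t+1)^2\mid\mathcal F_t]\le V(t)^2-\frac{2\epsilon}{\sqrt n}V(t)+2B.\tag{6}$$
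Let $M=6B\sqrt n$, and let $R_0$ be the least power of two that is at least $M$.

We first show that $V$ can be halved with a probability that does not depend on $\epsilon$. Condition on a history ending with $V\le R$, where $R>R_0$ is a power of two. Let $\mathcal H$ be the event that $V\le R/2$ at some time within the next $R^2$ slots.

Consider a modified law $\hat{\mathbb P}$, under which each arrival vector in these slots is independently replaced by 0 with probability $\eta=M/R$. The mean arrival vector now lies in $(1-\eta)Co(\mathcal M)$, so (6) holds with $\eta$ in place of $\epsilon$. Summing over the $R^2$ slots,
$$\frac{2\eta}{\sqrt n}\sum_t\hat{\mathbb E}V(t)\le R^2+2BR^2\le3BR^2.$$
So $\hat{\mathbb E}V(t)\le R/4$ in one of these slots, and $\hat{\mathbb P}(\mathcal H)\ge1/2$ by Markov's inequality.

The likelihood ratio of one slot is $1-\eta+\eta\mathbf 1\{a=0\}/\mathbb P(a=0)$. Its second moment under $\mathbb P$ is at most $1+\eta^2/p_0$. By the Cauchy–Schwarz inequality,
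$$\tfrac14\le\hat{\mathbb P}(\mathcal H)^2\le\mathbb P(\mathcal H)\,(1+\eta^2/p_0)^{R^2}\le\mathbb P(\mathcal H)\,e^{M^2/p_0}.$$
Thus $\mathbb P(\mathcal H)\ge\beta:=\frac14e^{-M^2/p_0}$.

Now let $R_1$ be the least power of two that is at least $R_0/\epsilon$. From $V\le R_1$, at most $\log_2(2/\epsilon)$ halvings lead to $V\le R_0$, and they take at most $2R_1^2$ slots in total. So an *attempt* of $2R_1^2$ slots reaches $V\le R_0$ with conditional probability at least
$$\beta^{\log_2(2/\epsilon)}\ge(\epsilon/2)^C.$$

By (6) and Jensen's inequality, $V$ has drift at most $-\epsilon/(2\sqrt n)$ when $V>R_1$. From any state, the mean time to reach $V\le R_1$ is therefore at most $2\sqrt n\,V/\epsilon$.

An attempt ends with $V\le CR_1^2$. So an attempt and the following return to $V\le R_1$ take at most $C\epsilon^{-3}$ slots in conditional mean. The mean number of attempts is at most $(2/\epsilon)^C$. Adding the time before the first attempt proves the lemma. ∎

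Combining Proposition 2 with Lemmas 5, 6 and 7 gives our main result.

**Theorem 3.** *Under (A2), Pooled Q-CSMA satisfies*
$$\sup_{t\ge0}\ \mathbb E\|q(t)-q^*(t)\|\le C\log^2(2/\epsilon),$$
*where $C$ depends only on $n$, $A$ and $p_0$.*

*Proof.* Fix $t$. Let $T=\lceil(2/\epsilon)^{C_3}\rceil$ and $s=(t-T)^+$, and let $\tilde q$ follow MWS from $q(s)$. Let $\tau$ be the time in Lemma 7 for the pair $(\tilde q,q^*)$. Let $\mathcal G$ be the event that
$$\|q(s)\|\le T,\qquad \|q(t)-\tilde q(t)\|\le C\log^2T,\qquad \tau\le t.$$

If $s=0$, then $\tau=0$. If $s>0$, Lemmas 6 and 7 and Markov's inequality give $\mathbb P(\tau>t)\le(2/\epsilon)^C/T$. The first two conditions are controlled by Lemmas 6 and 5. So, for a large constant $C_3$,
$$\mathbb P(\mathcal G^c)\le\frac{C\epsilon^{-2}}{T}+\frac1{T^2}+\frac{(2/\epsilon)^C}{T}\le\epsilon^4.$$

On $\mathcal G$, apply Proposition 2 with $K=0$ from time $\tau$. It gives $\|\tilde q(t)-q^*(t)\|\le2R_0+\Gamma n$, and hence
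$$\|q(t)-q^*(t)\|\le C\log^2T+2R_0+\Gamma n\le C\log^2(2/\epsilon).$$
By Lemma 6 and the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most $(C\epsilon^{-4}\cdot\epsilon^4)^{1/2}\le C$ to the expectation. ∎

Theorem 3 transfers every bound on the mean queue lengths of MWS to Pooled Q-CSMA. For example, summing (4) shows that the long-run average of $\mathbb E\,w^*(q^*(t))$ is at most $B/(2\epsilon)$. If the conflict graph has chromatic number $\chi$, then $\sum_iq_i\le\chi w^*(q)$, so
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\sum_iq_i(t)\le\frac{\chi nA^2}{2\epsilon}+C\log^2(2/\epsilon).$$

When there is a single bottleneck, we can also compare with all other algorithms.

**Corollary 1.** *Fix $\mu$ in the relative interior of a facet $\{y\in Co(\mathcal M):c\cdot y=1\}$, with $c\ge0$. Assume (A2) with $\lambda=(1-\epsilon)\mu$ and fixed $A$ and $p_0$, and let $\epsilon\to0$.*

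*(a) The long-run mean of $c\cdot q$ under Pooled Q-CSMA exceeds its steady-state mean under any stable scheduling algorithm, centralized or not, by at most $O(\log^2(1/\epsilon))$. The constant may depend on $\mu$.*

*(b) If the nonzero entries of $c$ are equal, the same holds for the total queue length, and so for the mean delay. This is always the case for perfect conflict graphs and for node-exclusive interference.*

*Proof.* Let MWS break ties at random. Under these hypotheses, Hurtado-Lange, Varma and Maguluri [29, Corollary 1 and Proposition 1] prove two facts about its steady state for small $\epsilon$:

- $\mathbb E[c\cdot q^*]$ is within $O(\log(1/\epsilon))$ of a lower bound that holds for every scheduling algorithm.
- The component $q^*_\perp$ of $q^*$ orthogonal to $c$ satisfies $\mathbb E\|q^*_\perp\|=O(1)$.

By Lemma 6, the long-run means under MWS equal its steady-state means. The first fact and Theorem 3 give (a).

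For (b), let $c=\alpha\mathbf 1_S$. Every queue vector satisfies $\sum_iq_i\ge c\cdot q/\alpha$. For $i\notin S$, $q_i^*$ is a coordinate of $q^*_\perp$, so $\sum_iq_i^*\le c\cdot q^*/\alpha+n\|q^*_\perp\|$. The two facts and Theorem 3 give the claim for the total queue length, and Little's law gives it for the delay. The last sentence follows from the descriptions of $Co(\mathcal M)$ by clique inequalities for perfect graphs [30], and by degree and odd-set inequalities for matchings [31]. ∎

**Remark 2.** For comparison, consider Q-CSMA on two conflicting links with $\lambda_1+\lambda_2=1-\epsilon\ge3/4$; the following argument is in the spirit of [8]. Let the weights be at most $f(q_{\max})$, with $f$ increasing, and suppose that $q_{\max}$ has finite steady-state mean $\bar q$.

The schedule is empty with probability at most $\epsilon$. So with probability at least $1/4$, some link was active in the previous slot and $q_{\max}\le2\bar q$. That link is chosen to update with probability at least $1/4$. It then turns off, leaving the schedule empty, with probability at least $1/(1+e^{f(2\bar q)})$. Hence
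$$1+e^{f(2\bar q)}\ge\frac1{16\epsilon}.$$
If $f(q)=o(\log q)$, as for the weights of [4], [5], [6], then $\bar q$ grows faster than every power of $1/\epsilon$.

## VI. Conclusion

We generalized Q-CSMA so that colliding links pool their weights and decide together. The new algorithm keeps the product form and needs one control mini-slot. On any fixed network with arrivals satisfying (A2), it is throughput-optimal without time-scale separation, and its mean queue lengths are within $O(\log^2(1/\epsilon))$ of those of MWS.

These guarantees are asymptotic, and we make no claim about performance at moderate load in large networks. It would be interesting to identify classes of conflict graphs on which the constant in Theorem 3 can be made polynomial in $n$.

## Appendix: The Start-Up Procedure

Number the ticks $1,2,\dots$. A tick has *class* $k$ if $2^k$ is the largest power of two dividing its number. The ticks of class $k$ are grouped into consecutive *windows* of $r_k=2^{k+3}$ such ticks. Thus a new class-$k$ window begins every $2^{2k+4}$ ticks.

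Link $i$ keeps integers $\kappa_i$ and $h_i$, both initially 0. It computes its frames using $2(h_i+1)$ in place of $N$.

---

**Start-Up Procedure (at Link $i$)**

- *Channel 2.* At the start of each window of class $\kappa_i$, toss a fair coin. On heads, be a source of a flood that uses the ticks of this window. On tails, if this flood arrives, then at the end of the window increase $\kappa_i$ by one and set $h_i=\max(h_i,\kappa_i)$. Relay the floods of all classes.
- *Channel 3.* Send a tone in every tick of class $h_i$. On hearing a tone in a tick of class $k>h_i$, set $h_i=k$.
- *Channel 4.* At time 0, and whenever $(\kappa_i,h_i)$ changes, suspend the current round, cancel any earlier RESET activity, and send RESET tones throughout the next frame. On hearing RESET, relay it until the end of the current frame. After any frame in which RESET was sent or heard, abandon the current round and begin a new one.

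---

We now verify the properties used in Section IV, including Lemma 3(a).

*The variables are bounded.* When a link leaves address $k$, a link that tossed heads keeps that address. So the addresses in use always form an interval $\{0,\dots,k^*\}$ with $k^*\le n-1$. Moreover, $\kappa_i\le h_i\le k^*$.

*The variables settle.* Call the configuration *settled* if

1. any two links with the same address $k$ are at distance more than $r_k$, and
2. $h_i=k^*$ for all $i$.

A class-$k$ flood reaches exactly the links within distance $r_k$ of a source. Hence a settled configuration never changes.

Suppose condition 1 fails for some pair of links. A full window of their class occurs within $2^{2n+3}$ ticks. Unless some variable has increased already, with probability $1/2$ exactly one of the two tosses heads, and the other then increases its address.

Suppose condition 2 fails. By connectivity, a link with $h_i=k^*$ has a neighbor with a smaller value. So some variable increases within $2^n$ ticks.

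Thus, after any history ending in an unsettled configuration, $\sum_i(\kappa_i+h_i)$ increases within $2^{2n+3}$ ticks with probability at least $1/2$. This sum never decreases and is less than $2n^2$. So the remaining time until the configuration settles has an exponential tail, uniformly over histories.

*The settled values are valid.* All links use $N=2(k^*+1)\le2n$, and all addresses are less than $N$. Links within distance two have different addresses, since $r_k>2$.

To see that $N\ge n$, suppose at least two links have address $k$. The balls of radius $r_k/2$ around the links with this address are disjoint. By connectivity, each contains more than $r_k/2$ links. So in every case at most $1+n/2^{k+2}$ links have address $k$. Summing over $k$ gives $n\le k^*+1+n/2$, that is, $n\le N$.

*The rounds become synchronized.* Let $F$ be the first frame that begins after the configuration settles. All links agree on its boundaries. A link that made the last change (or any link, if there was no change) sends RESET throughout $F$, so RESET reaches all links. No link sends RESET after $F$. All links therefore begin a round at the end of $F$.

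We take this time as $t_0$. It is a stopping time, and it is at most two frames later than the settling time. This proves Lemma 3(a). ∎
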